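# When Short-Horizon Gaussian Experiments Can Be Planned in Polynomial Time with Polylogarithmic Sample Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Jiang, Namkoong and Wang formulate batched adaptive experiments as dynamic programs over Gaussian posteriors. Their heuristic solver is guaranteed only against static designs. We give a solver that competes with the optimal adaptive policy and uses the same $T$ epochs. We assume a Gaussian prior, information that is linear in the allocation, a post-experiment objective, and state-independent linear constraints. We also need one of three conditions: past measurements can be repeated at $\omega$ times their cost; measurements are coordinatewise and the prior is within a factor $\omega$ of diagonal; or $T=2$.

For fixed $T$, the running time is polynomial in the instance size, the signal-to-noise ratio, $\omega$, $1/\varepsilon$ and $1/\delta$. Batches are enlarged by a factor $O_T((\omega+L)^{2T-1}/\varepsilon^2)$, where $L$ is logarithmic in these parameters. The risk is then at most $(1+\varepsilon)\mathrm{OPT}+\delta$, both for the error probability of any selection target and for the squared error of any bounded estimand. For regret with $K$ arms and linear rewards, the factor $1+\varepsilon$ becomes $O(\log(K/\delta))$.

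We prove three lower bounds for vector-valued outcomes, assuming NP has no randomized quasi-polynomial algorithms. The exponent of the logarithmic overhead must grow linearly in $T$. Without our conditions, no polylogarithmic overhead suffices for selection at $T=3$. The $\log K$ factor for regret is necessary up to $\log\log K$.

## 1 Introduction

Most adaptive experiments revise their allocation only a few times, while the population they sample keeps changing. Che, Jiang, Namkoong and Wang [1] propose to handle such experiments by mathematical programming. The experimenter states a model, an objective and constraints, and a general solver returns a design. Their formulation is the *batch limit dynamic program* (BLDP), whose state is a Gaussian posterior.

Their solver, residual horizon optimization, does at least as well as any static design when its non-convex planning step is solved exactly. This leaves open whether an efficient solver can approach the optimum of the BLDP. There are three obstacles.

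- **Non-convexity.** The value of information is not concave in the allocation, even for one batch [2, 3].
- **Information that only guides later sampling.** A batch may say nothing about the final decision and still reveal where the next batch should go. With few epochs, a missed step cannot be made up later.
- **Complementarity across epochs.** Two measurements may be useful only together, and one of them may be available on a single day.

We allow the solver to multiply every batch size by an *overhead* $\gamma$, but we give it no additional epochs. Overhead $d$, the parameter dimension, is classical: by the Kiefer–Wolfowitz theorem [4], a static design then collects at least as much information as any policy. We ask when a polylogarithmic overhead is enough.

**Pricing information (Section 3).** We bound what any adaptive experiment learns about a function of the parameter. The bound is linear in the experiment's variance reduction, and its coefficient is a *price matrix* that depends on the parameter. A competitor could try to learn where the price is high, so we price that information in turn. A matrix entropy argument shows that each such step multiplies the total price by only two logarithmic factors.

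**A solver with a global guarantee (Section 4).** The solver runs projected stochastic gradient ascent against these prices and deploys a random iterate. Fix $T$, and consider a post-experiment objective in the Gaussian model of Section 2. Under Assumption 1, which limits complementarity through a parameter $\omega$, the solver runs in polynomial time. Its overhead is polylogarithmic when $\omega$ is. It comes within a factor $1+\varepsilon$ of the optimal selection or estimation error, and within a logarithmic factor of the optimal regret for linear rewards, up to an additive $\delta$.

Assumption 1 holds with $\omega=O(T)$ for all stationary models with equal batches. It also holds for the additive-confounder and ASOS models of [1]. To our knowledge, no earlier polynomial-time method competes with the optimal $T$-epoch policy at polylogarithmic overhead in this generality, even for $T=2$.

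**Computational limits (Section 5).** Under a standard complexity assumption, and allowing vector-valued outcomes, the form of this guarantee is necessary. For selection, the overhead must be a logarithm raised to a power linear in $T$. If Assumption 1 is dropped, two epochs remain tractable and three do not. For regret, a nearly logarithmic factor must be lost.

## 2 Batched Gaussian Experiments

The parameter is $\theta\sim N(\beta_0,\Sigma_0)$ in $\mathbb R^d$, with $\Sigma_0\succ0$. There are $K$ arms and finitely many contexts. Epoch $t\in\{0,\dots,T-1\}$ has batch size $n_t$ and a known context distribution $\mu_t$.

An allocation satisfies $p(a|x)\ge0$ and $\sum_a p(a|x)\le1$. In epoch $t$ it must lie in a given nonempty polytope $\mathcal P_t$. The experimenter then observes
$$
G_t\sim N\big(M_t(p)\theta,\;M_t(p)\big),\qquad M_t(p)=n_t\sum_{x,a}\mu_t(x)\,p(a|x)\,F(x,a),
$$
where $F(x,a)\succeq0$ is the information in one unit. The posterior $s=(\beta,\Sigma)$ stays Gaussian, and $\Sigma^{-1}$ increases by $M_t(p)$.

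This is the BLDP of [1] whenever the information is linear in $p$, as it is for homoskedastic least squares and correctly specified likelihoods. Vector-valued outcomes give matrices $F$ of higher rank. We fix a signal-to-noise bound $\Lambda\ge1$ with
$$\textstyle\sum_{t,x,a}n_t\mu_t(x)F(x,a)\preceq\Lambda\Sigma_0^{-1}.$$

### 2.1 Objectives and constraints

The risk of a policy is $\mathbb E\,r(s_T)$, where $r$ is one of the following Bayes risks. Here $\mu$ is a deployment distribution over contexts.

- **Estimation.** $r(s)=\mathbb E_s|g(\theta)-\mathbb E_sg(\theta)|^2$, for any measurable $g:\mathbb R^d\to\mathbb R^K$ with $|g|\le1$.
- **Selection.** $r(s)=\sum_x\mu(x)\big(1-\max_a\mathbb P_s(c(x,\theta)=a)\big)$, for any measurable target $c(x,\theta)\in[K]$. One example is the best arm that passes several guardrail metrics under nonlinear rewards.
- **Regret.** Rewards are affine in $\theta$, and $k$ arms are deployed in each context. Then $r(s)$ is the $\mu$-averaged posterior regret of the Bayes choice against the best $k$ arms. Rewards are scaled so that each difference between two arms has prior variance at most one. This covers simple, policy and top-$k$-sum regret.

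Let $\mathrm{OPT}$ be the infimum of the risk over all randomized adaptive $T$-epoch policies. A policy with *overhead* $\gamma$ chooses from the same sets $\mathcal P_t$ and receives information $\gamma M_t(p)$.

A total budget on nonnegative linear costs is handled by imposing the whole budget in each $\mathcal P_t$. This can only lower $\mathrm{OPT}$. A policy with overhead $\gamma$ then spends at most $T\gamma$ times the budget.

### 2.2 Non-stationarity

Fix reference allocations $p_t^0\in\mathcal P_t$ and put $N_t=\sum_{u\le t}M_u(p_u^0)$.

**Assumption 1.** For a given $\omega\ge1$, one of the following holds.

- **(A1)** For every $t$ and all feasible $p_0,\dots,p_t$, some $p\in\mathcal P_t$ satisfies $\sum_{u\le t}M_u(p_u)\preceq\omega\,(M_t(p)+N_t)$.
- **(A2)** Every $F(x,a)$ is diagonal, and $\Delta\preceq\Sigma_0^{-1}\preceq\omega\Delta$ for a given diagonal matrix $\Delta$.
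- **(A3)** $T=2$. In this case we take $\omega=1$.

For $T=1$, (A1) always holds with $\omega=1$.

**Example 1 (Recurring contexts).** Suppose $n_u\mu_u\le c\,n_t\mu_t$ for all $u\le t$, and the only constraints are budgets with time-invariant unit costs. Take
$$p(a|x)=\frac{\sum_{u\le t}n_u\mu_u(x)p_u(a|x)}{cT\,n_t\mu_t(x)}.$$
Then (A1) holds with $\omega=cT$, for any features and any prior.

**Example 2 (Additive confounders).** Let $F=\phi\phi^\top$ with $\phi(x,a)=(x,e_a)$. Take equal batches, no budget, and arbitrary $\mu_t$. Let $p^0_t$ always play arm 1. Since $\phi(x,a)=\phi(x,1)+\phi(x',a)-\phi(x',1)$,
$$F(x,a)\preceq3\big(F(x,1)+F(x',a)+F(x',1)\big).$$
Averaging over $x\sim\mu_u$, $a\sim p_u(\cdot|x)$ and an independent $x'\sim\mu_t$ gives (A1) with $\omega=6T$.

**Example 3 (Time-varying effects).** In the ASOS model of [1], arm $a$ has mean $\theta_a+\theta_{t,a}$ on day $t$, and the prior is isotropic. Use these daily means as coordinates. For each arm their covariance is proportional to $I+\mathbf 1\mathbf 1^\top$, so (A2) holds with $\omega=T+1$.

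## 3 Pricing Information

The relative variance reduction produced by information $M$ is
$$
C(\Sigma,M)=I-(I+\Sigma^{1/2}M\Sigma^{1/2})^{-1}.
$$
It satisfies $0\preceq C(\Sigma,M)\preceq I$ and $C(\Sigma,M)\preceq\Sigma^{1/2}M\Sigma^{1/2}$.

At a state $s$, write $\theta=\beta+\Sigma^{1/2}Z$ with $Z\sim N(0,I_d)$. An *experiment on $Z$* is a finite sequence of observations $N(M_iZ,M_i)$. Each $M_i$ is chosen from earlier observations and independent random numbers. Let $\mathcal Y$ denote all these data. Put $M=\sum_iM_i$ and $C=C(I,M)$, both of which are random. We always assume $M\preceq\Lambda I$.

### 3.1 The price matrix of a function

Let $Z'$ be an independent standard normal vector. For $\tau>0$ define
$$
Z_\tau=e^{-\tau}Z+\sqrt{1-e^{-2\tau}}\,Z',\qquad f_\tau(z)=\mathbb E[f(Z_\tau)\mid Z=z],\qquad\kappa_\tau=\frac1{e^{2\tau}-1}.
$$
Let $J_\tau(z)$ be the $d\times d$ Gram matrix of $\partial_1f_\tau(z),\dots,\partial_df_\tau(z)$. For vector-valued $f$ we use the Euclidean inner product. When $f$ takes positive definite matrix values, we use
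$$
\langle U,V\rangle_\rho=\sum_{j,k}\frac{2U_{jk}V_{jk}}{\sigma_j+\sigma_k}\qquad\text{at }\rho=f_\tau(z).
$$
Here the entries are taken in an eigenbasis of $\rho$, whose eigenvalues are $\sigma_j$.

Fix $\zeta\in(0,1/2]$ and set
$$
\lambda=\int_\zeta^\infty\kappa_\tau\,d\tau\le\tfrac12\log\tfrac1\zeta,\qquad H_f(z)=\lambda\int_\zeta^\infty\mathbb E[J_\tau(Z_\tau)\mid Z=z]\,d\tau .
$$
The matrix $H_f(z)$ is positive semidefinite and does not depend on the experiment.

**Lemma 1 (Decoupling).** *The following hold for every experiment on $Z$.*

*(i) If $f$ is vector-valued with $|f|\le1$, then*
$$\operatorname{Var}\mathbb E[f(Z)|\mathcal Y]\le8\,\mathbb E\operatorname{tr}(CH_f(Z))+4\zeta\Lambda\operatorname{Var}f.$$
*Moreover, $\mathbb E\operatorname{tr}H_f\le\frac\lambda2\operatorname{Var}f$, and $\operatorname{tr}H_f\le\lambda^2d$ everywhere.*

*(ii) Let $f\succeq\eta I$, $\operatorname{tr}f\le h$ and $\ell\ge\log(h/\eta)$. For every $\mathcal Y$-measurable matrix $A$ with $0\preceq A\preceq I$,*
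$$\mathbb E\operatorname{tr}(Af(Z))\le2\operatorname{tr}(\mathbb EA\;\mathbb Ef)+4\,\mathbb E\operatorname{tr}(CH_f(Z))+4\zeta\Lambda\ell\;\mathbb E\operatorname{tr}f.$$
*Moreover, $\mathbb E\operatorname{tr}H_f\le\lambda\ell\,\mathbb E\operatorname{tr}f$, and $\operatorname{tr}H_f\le\lambda^2dh$ everywhere.*

Part (ii) drives the recursion. We apply it with $f$ equal to the next epoch's price and $A$ equal to a competitor's next variance reduction. Choosing $A$ from data earns at most twice what choosing it blindly earns, plus the price of those data and a negligible remainder.

### 3.2 Terminal prices

For each objective we define an upper bound $\bar r(s)\ge r(s)$, a factor $\alpha$, and a price $X_T(s,\theta)$.

For estimation and selection, take
$$\bar r=r,\qquad\alpha=1,\qquad X_T=(8/\varepsilon)H_g(Z),$$
where $g$ is viewed as a function of $Z$. For selection, $g$ is the unit vector $(\sqrt{\mu(x)}\,e_{c(x,\theta)})_x$.

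For regret, let $V(z)$ be the optimal deployment value when $Z=z$. It is convex. Hence $Q=\mathbb E[\nabla V(Z)Z^\top]$, the Hessian of $w\mapsto\mathbb EV(w+Z)$ at zero, is positive semidefinite. Take
$$\bar r=\operatorname{tr}Q,\qquad\alpha=128\log(2K^2/\delta),\qquad X_T=\alpha Q.$$
Convexity gives $\bar r\ge\mathbb EV(Z)-V(0)=r$.

**Lemma 2.** *Let $\varepsilon,\delta\in(0,1)$, $8\zeta\Lambda\le\varepsilon^2$ and $\Sigma\preceq\Sigma_0$. If an experiment leads from $s$ to the posterior $s'$, then*
$$
(1-2\varepsilon)\,\bar r(s)\le\alpha\,\mathbb E\,r(s')+\mathbb E\operatorname{tr}(CX_T)+\delta .
$$
*Moreover, $\mathbb E_s\operatorname{tr}X_T\le(8\lambda/\varepsilon+\alpha)\bar r(s)$, and $\operatorname{tr}X_T\le8\lambda^2d/\varepsilon+\alpha K$ everywhere.*

### 3.3 Passing from one epoch to the next

Let $\Sigma_t$ be the posterior covariances of the solver. Let a competitor use allocations $p_0^*,p_1^*,\dots$, and write
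$$M^*_{<t}=\sum_{u<t}M_u(p_u^*),\qquad C_t=C(\Sigma_t,M^*_{<t}).$$
Under (A3) only, replace $C_1$ by the larger matrix $\Sigma_1^{1/2}M^*_{<1}\Sigma_1^{1/2}$. Assumption 1 enters only through the next lemma.

**Lemma 3.** *Under Assumption 1, for $0\le t<T$,*
$$
C_{t+1}\preceq\Sigma_{t+1}^{1/2}\widetilde M_t\Sigma_{t+1}^{1/2}+U_tC_tU_t^\top .
$$
*The matrix $\widetilde M_t$ depends only on $p_0^*,\dots,p_t^*$, and $\widetilde M_t\preceq\omega(M_t(p)+N_t)$ for some $p\in\mathcal P_t$. The matrix $U_t$ is an explicit function of $(\Sigma_t,\Sigma_{t+1})$, and $\|U_t\|\le\omega$.*

The three lemmas are proved in Appendix A.

## 4 Optimization Algorithm

Let $\mathrm{Step}(t,s,p,\theta)$ simulate epoch $t$ from state $s$ and return the next state. It uses parameter $\theta$, allocation $(p+p_t^0)/2$, and overhead $\gamma$. The solver consists of two routines that call each other. We write $\rho_t(s,\theta)$ for the expected output of $\mathrm{Price}(t,s,\theta)$.

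> **Allocate$(t,s)$.** Start from any $p^1\in\mathcal P_t$. For $j=1,\dots,m$:
>
> 1. Draw $\theta\sim s$ and $s_+=(\beta_+,\Sigma_+)=\mathrm{Step}(t,s,p^j,\theta)$.
> 2. Set $W^j=\Sigma_+^{1/2}\,\mathrm{Price}(t+1,s_+,\theta)\,\Sigma_+^{1/2}$.
> 3. Obtain $p^{j+1}$ by a projected gradient ascent step on $p\mapsto\operatorname{tr}(W^jM_t(p))$.
>
> Return $p^j$ for a uniformly random $j\le m$.
>
> **Price$(t,s,\theta)$.** If $t=T$, the target is $X_T(s,\theta)$. If $1\le t<T$, draw $p=\mathrm{Allocate}(t,s)$ and define
> $$f(z)=\mathbb E\,\rho_{t+1}\big(\mathrm{Step}(t,s,p,\theta_z),\theta_z\big),\qquad\theta_z=\beta+\Sigma^{1/2}z.\tag{1}$$
> The target is then
> $$X_t=4H_f\big(\Sigma^{-1/2}(\theta-\beta)\big)+2U_t^\top(\mathbb Ef)\,U_t.\tag{2}$$
> Return a Monte Carlo estimate of the target, plus $(\delta/d)I$.

In the actual experiment, the solver draws $p_t=\mathrm{Allocate}(t,s_t)$ and deploys $(p_t+p_t^0)/2$. Appendix B specifies the estimator and the parameters.

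We count real arithmetic operations. Random sampling, eigendecomposition, projection onto $\mathcal P_t$, and evaluation of $g$ or $c$ are treated as primitives.

**Theorem 1.** *Fix $T$, let Assumption 1 hold, and let $\varepsilon,\delta\in(0,1)$. Put $L=\log\frac{3dK\Lambda\omega}{\varepsilon\delta}$. With suitable parameters, the solver is a $T$-epoch policy with overhead*
$$
\gamma=O_T\!\left(\frac{(\omega+L)^{2T-1}}{\varepsilon^2}\right).
$$
*Its running time is polynomial in the instance size, $\Lambda$, $\omega$, $1/\varepsilon$ and $1/\delta$, with a degree that depends on $T$. Its risk satisfies*
$$
\mathbb E\,r(s_T)\le\begin{cases}(1+\varepsilon)\,\mathrm{OPT}+\delta&\text{for estimation and selection,}\\[2pt]256\log(16K^2/\delta)\,\mathrm{OPT}+\delta&\text{for regret.}\end{cases}
$$

The proof is in Appendix B. The overhead does not depend on the number of contexts, and $\delta$ enters it only through a logarithm. The final Bayes decision is explicit for regret. For the other two objectives, posterior sampling approximates it within an additional risk $\delta$ in polynomial time.

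The solver never finds the global optimum of a non-convex problem. Gradient ascent ensures only that, on average, no feasible allocation earns more at the current prices than its own does. Its own allocation, at the original batch size, earns at most a $2/\gamma$ fraction of the total price, because the posterior precision already contains $\gamma/2$ copies of it. Every blind competitor therefore earns little, and Lemma 1(ii) extends this to adaptive competitors.

## 5 Computational Limits

Let $N$ be the larger of $\Lambda$ and the length of the instance. The target $c$ is given by a polynomial-time program. A policy is *efficient* if it computes its allocations and its final decision in randomized time polynomial in $N$.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$, and allow information matrices of any rank. There is an absolute constant $c_1>0$ such that the following hold.*

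*(a) Fix $T\ge2$. No efficient policy with overhead $(\log N)^{c_1(T-1)}$ has selection error at most $2\,\mathrm{OPT}+0.1$ on all instances satisfying (A2) with $\omega=1$.*

*(b) Let $T=3$ and drop Assumption 1. No efficient policy with overhead $\exp(c_1\sqrt{\log N})$ has selection error at most $2\,\mathrm{OPT}+0.1$ on all instances.*

*(c) Let $T=1$. For every $a>0$ there is $a'>0$ such that no efficient policy with overhead $(\log N)^a$ has policy regret at most $a'\frac{\log K}{\log\log K}\mathrm{OPT}+\frac1K$ on all instances with $K$ sufficiently large.*

The proof is in Appendix C. For selection with coordinatewise measurements and an independent prior, Theorems 1 and 2(a) place the best efficient overhead at $(\log N)^{\Theta(T)}$. Under unrestricted non-stationarity, (A3) and Theorem 2(b) place the boundary of tractability between two and three epochs.

## 6 Discussion

The closest works are [1] and its predecessor [5], whose performance guarantees compare against static designs. Higbee [6] gives an asymptotically optimal second-wave design for policy choice, based on a quadratic approximation of welfare. Tan and Frazier [7] derive a trace criterion for static design from a regret bound. Work on batched and non-stationary bandits [8, 9] bounds regret as a function of the problem dimensions, whereas we compare with the optimal policy on each instance.

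Exponential dependence on the horizon is familiar from sparse sampling [10] and multistage stochastic programming [11]. The first enumerates actions, which is infeasible for allocations. The second relies on convexity and on information that does not depend on the decisions. Greedy guarantees for adaptive problems rest on diminishing returns [12], which fails here.

Lemma 1 uses the Gaussian rotation of Maurey and Pisier [13]. Bounding an adaptive algorithm by what it reveals follows the decision-tree inequalities of [14, 15]. Gradient second-moment matrices also serve as certificates in dimension reduction [16]. The inner product $\langle\cdot,\cdot\rangle_\rho$ is the quantum Fisher metric, and our use of matrix entropy is modeled on Nayak's bound for random access codes [17]. Replacing a fixed point by a randomized choice is the idea behind forecast hedging [18].

Our results concern the Gaussian limit model, and the nested simulation is too expensive for practical use at $T=10$. We do not treat within-experiment regret or state-dependent constraints. The target in Theorem 2(b) is specially constructed, and we do not know whether Assumption 1 can be removed for regret with linear rewards.

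## A Derivations for Price Matrices

### A.1 Proof of Lemma 1

**A derivative formula.** For bounded $\mathcal Y$-measurable $A$, put
$$a(\tau)=\mathbb E\langle A,f_\tau(Z_\tau)\rangle=\mathbb E\langle A,f_{2\tau}(Z)\rangle,$$
with the Euclidean or trace pairing. This function is continuous on $[0,\infty]$. Its endpoint values are $a(0)=\mathbb E\langle A,f(Z)\rangle$ and $a(\infty)=\langle\mathbb EA,\mathbb Ef\rangle$.

For $\tau>0$, the function $f_\tau$ is smooth with bounded derivatives. Also
$$\frac{dZ_\tau}{d\tau}=\sqrt{\kappa_\tau}\,\xi_\tau,\qquad\xi_\tau=-\sqrt{1-e^{-2\tau}}\,Z+e^{-\tau}Z',$$
and $\xi_\tau$ is standard normal and independent of $Z_\tau$. The semigroup property gives $\mathbb E\langle A,f_\tau(Z_u)\rangle=a((\tau+u)/2)$. Differentiating in $u$ at $u=\tau$,
$$
a'(\tau)=2\sqrt{\kappa_\tau}\;\mathbb E\Big\langle A,\sum_i\bar\xi_i\,\partial_if_\tau(Z_\tau)\Big\rangle,\qquad\bar\xi=\mathbb E[\xi_\tau\mid\mathcal Y,Z_\tau].\tag{3}
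$$

The likelihood of an adaptive experiment is proportional to $\exp(G^\top Z-\frac12Z^\top MZ)$, where $G$ is the sum of its observations. Since $Z=e^{-\tau}Z_\tau-\sqrt{1-e^{-2\tau}}\,\xi_\tau$, the covariance of $\xi_\tau$ given $(\mathcal Y,Z_\tau)$ is $I-C^\tau$, where
$$C^\tau=I-\big(I+(1-e^{-2\tau})M\big)^{-1}.$$
The law of total covariance gives $\mathbb E[\bar\xi\bar\xi^\top|Z_\tau]=\mathbb E[C^\tau|Z_\tau]$. Therefore
$$
\mathbb E\big[\bar\xi^\top J_\tau(Z_\tau)\bar\xi\big]=\mathbb E\operatorname{tr}\big(C^\tau J_\tau(Z_\tau)\big)=:v(\tau).\tag{4}
$$

Put $\mathcal I=\int_0^\infty\sqrt{\kappa_\tau v(\tau)}\,d\tau$ and $\mathcal E=\int_0^\infty\mathbb E\operatorname{tr}J_\tau(Z)\,d\tau$. On $[\zeta,\infty)$ use $C^\tau\preceq C$. On $(0,\zeta)$ use $\kappa_\tau C^\tau\preceq M\preceq\Lambda I$. Cauchy–Schwarz on each interval gives
$$
\mathcal I^2\le2\,\mathbb E\operatorname{tr}(CH_f(Z))+2\zeta\Lambda\mathcal E.\tag{5}
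$$
By the definition of $H_f$, we also have $\mathbb E\operatorname{tr}H_f\le\lambda\mathcal E$.

For any $\Psi$ that is smooth near the closed convex hull of the range of $f$, Gaussian integration by parts gives
$$
\mathbb E\Psi(f)-\Psi(\mathbb Ef)=\int_0^\infty\sum_i\mathbb E\,D^2\Psi(f_\tau)[\partial_if_\tau,\partial_if_\tau]\,d\tau.\tag{6}
$$

**Part (i).** With $\Psi=|\cdot|^2$, identity (6) gives $\mathcal E=\frac12\operatorname{Var}f$. Take $A=\mathbb E[f|\mathcal Y]-\mathbb Ef$, so that $a(0)=\|A\|_2^2$ and $a(\infty)=0$. By (3) and (4), $\|A\|_2^2\le2\|A\|_2\,\mathcal I$. Now apply (5).

**Part (ii).** Take $\Psi(\rho)=\operatorname{tr}(\rho\log\rho)$. Its Hessian is
$$D^2\Psi(\rho)[U,U]=\sum_{j,k}U_{jk}^2\,\frac{\log\sigma_j-\log\sigma_k}{\sigma_j-\sigma_k},$$
where the ratio equals $1/\sigma_j$ when $\sigma_j=\sigma_k$. This is at least $\langle U,U\rangle_\rho$, because the logarithmic mean is at most the arithmetic mean. Hence
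$$\mathcal E\le\mathbb E\Psi(f)-\Psi(\mathbb Ef)\le(\log h-\log\eta)\,\mathbb E\operatorname{tr}f\le\ell\,\mathbb E\operatorname{tr}f.$$

Maximizing entry by entry shows that
$$
\langle U,U\rangle_\rho=\max_{X=X^\top}\big\{2\operatorname{tr}(XU)-\operatorname{tr}(X^2\rho)\big\}.\tag{7}
$$
Thus $\operatorname{tr}(AU)^2\le\operatorname{tr}(A^2\rho)\langle U,U\rangle_\rho\le\operatorname{tr}(A\rho)\langle U,U\rangle_\rho$. With (3) and (4), this yields
$$|a'(\tau)|\le2\sqrt{a(\tau)\kappa_\tau v(\tau)}.$$
So $\sqrt{a(0)}\le\sqrt{a(\infty)}+\mathcal I$, and $a(0)\le2a(\infty)+2\mathcal I^2$. Apply (5).

**Pointwise bounds.** With $\tilde f=f(e^{-\tau}z+\sqrt{1-e^{-2\tau}}Z')$, we have
$$
f_\tau(z)=\mathbb E\tilde f,\qquad\partial_if_\tau(z)=\sqrt{\kappa_\tau}\,\mathbb E[Z_i'\tilde f].\tag{8}
$$
In case (i), this gives $\operatorname{tr}J_\tau\le d\kappa_\tau$. In case (ii), $2Z_i'\operatorname{tr}(X\tilde f)-\operatorname{tr}(X^2\tilde f)\le(Z_i')^2\operatorname{tr}\tilde f$, so (7) gives $\operatorname{tr}J_\tau\le dh\kappa_\tau$. Integrating over $\tau\ge\zeta$ completes the proof. ∎

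### A.2 Proof of Lemma 2

**Estimation.** We have $r(s)-\mathbb Er(s')=\operatorname{Var}\mathbb E[g|\mathcal Y]$, so Lemma 1(i) applies directly.

**Selection.** Fix a context. Let $\pi$ and $\pi'$ be the laws of its target under $s$ and $s'$. Let $a^*$ be a mode of $\pi$, and put $e=1-\pi_{a^*}$.

The expected reduction in error is $\mathbb E\max_a(\pi'_a-\pi'_{a^*})$. For $a\ne a^*$,
$$
\pi'_a-\pi'_{a^*}\le\sqrt2\,|\pi'-\pi|-(1-2e)^+\le\varepsilon e+|\pi'-\pi|^2/\varepsilon .
$$
The last step uses $y-w\le y^2/(4w)$ with $w=(1-2e)^++\varepsilon e\ge\varepsilon/2$. Averaging over contexts,
$$r(s)-\mathbb Er(s')\le\varepsilon r(s)+\varepsilon^{-1}\operatorname{Var}\mathbb E[g|\mathcal Y].$$
Also $\operatorname{Var}g\le2r(s)$, since $1-|\pi|^2\le2e$. Lemma 1(i) now gives all three claims.

**Regret.** A decision $S$ chooses $k$ arms in each context. Write its value as $v(S,z)=m(S)+\langle y(S),z\rangle$. Here $y(S)=\sum_x\mu(x)\sum_{a\in S(x)}y_{x,a}$, and $|y_{x,a}-y_{x,b}|\le1$.

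Let $S_z$ be optimal at $z$. Put
$$\Phi=\operatorname{tr}Q=\mathbb E\langle y(S_Z),Z\rangle,\qquad\operatorname{Reg}(S)=\mathbb E[V(Z)-v(S,Z)].$$
Subtracting $y_{x,1}$ from each $y_{x,a}$ leaves $Q$ unchanged and shows that $\Phi\le K$. This proves both trace bounds. The main inequality takes three steps.

*Step 1: a good decision that is independent of the data.* Write $Z=\mathbb E[Z|\mathcal Y]+(I-C)^{1/2}Y$, where $Y$ is standard normal and independent of $\mathcal Y$. Since $\mathbb EV(Z)=\mathbb Ev(S_Y,Y)$,
$$
\operatorname{Reg}(S_Y)=\mathbb E\langle y(S_Y),Y-Z\rangle=\operatorname{tr}\!\big(Q(I-\mathbb E(I-C)^{1/2})\big)\le\mathbb E\operatorname{tr}(QC).\tag{9}
$$

*Step 2: good decisions are close to $S_Z$.* Let $S$ be any random decision. In each context, pair the arms of $S_Z\setminus S$ with those of $S\setminus S_Z$. Let $D(S)$ be the $\mu$-weighted sum of $|y_{x,b}-y_{x,a}|$ over these swaps $a\to b$.

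Put $w^2=2\log(2K^2/\delta)$. For any standard normal vector $W$, however it depends on the other variables,
$$
\mathbb E|\langle y(S)-y(S_Z),W\rangle|\le w\,\mathbb ED(S)+\tbinom K2\mathbb E(|W_1|-w)^+\le w\,\mathbb ED(S)+\delta/5.\tag{10}
$$

Let $u=1/(16w)$ and $\varrho=\sqrt{1-u^2}$. Put $\tilde Z=\varrho Z+u\xi$, with $\xi$ a fresh standard normal vector. Then
$$\mathbb E[V(\tilde Z)-v(S_Z,\tilde Z)]=(1-\varrho)\Phi.$$
To bound the left side from below, start from $S_Z$ and make each swap for which $\langle y_{x,b}-y_{x,a},\xi\rangle>0$. Break ties by fair coins. Each swap is made with probability $1/2$, so
$$
(1-\varrho)\Phi\ge\frac{u\,\mathbb ED(S)}{\sqrt{2\pi}}-\frac{\operatorname{Reg}(S)}2-\frac{1-\varrho}2\,\mathbb E\langle y(S)-y(S_Z),Z\rangle .
$$
Using (10), $1-\varrho\le u^2$ and $(2\pi)^{-1/2}-1/32\ge1/4$, we obtain
$$
\mathbb ED(S)\le2\operatorname{Reg}(S)/u+4u\Phi+2u\delta/5.\tag{11}
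$$

*Step 3: comparison.* Let $\hat S$ be the Bayes decision given $\mathcal Y$. It is independent of $Y$, so $\Phi=\mathbb E\langle y(S_Y)-y(\hat S),Y\rangle$. Apply (10) and (11) to both $S_Y$ and $\hat S$:
$$
\Phi\le32w^2\big(\operatorname{Reg}(S_Y)+\operatorname{Reg}(\hat S)\big)+\Phi/2+9\delta/20 .
$$
Since $64w^2=\alpha$, inequality (9) gives $\Phi\le\alpha\,\mathbb Er(s')+\alpha\,\mathbb E\operatorname{tr}(QC)+\delta$. ∎

### A.3 Proof of Lemma 3

Under (A1), take $\widetilde M_t=M^*_{<t+1}$ and $U_t=0$. Under (A3), take $\widetilde M_t=M_t(p_t^*)$ and $U_t=\Sigma_{t+1}^{1/2}\Sigma_t^{-1/2}$, which has norm at most one. In both cases the claim follows from $C(\Sigma,M)\preceq\Sigma^{1/2}M\Sigma^{1/2}$.

Under (A2), we use the parallel sum $P:M$, defined by
$$v^\top(P:M)v=\min_w\{(v-w)^\top P(v-w)+w^\top Mw\}.$$
It is monotone in both arguments and jointly homogeneous. Also $C(\Sigma,M)=\Sigma^{1/2}(\Sigma^{-1}:M)\Sigma^{1/2}$.

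The matrices $\Delta_t=\Delta+\Sigma_t^{-1}-\Sigma_0^{-1}$ are diagonal and increasing, and $\Delta_t\preceq\Sigma_t^{-1}\preceq\omega\Delta_t$. Put $E=(\Delta_{t+1}\Delta_t^{-1})^{1/2}$, $M=M^*_{<t}$ and $M'=M_t(p^*_t)$. Then
$$
\Sigma_{t+1}^{-1}:(M+M')\preceq\omega\big(\Delta_{t+1}:(M+M')\big)\preceq\omega M'+\omega E(\Delta_t:M)E\preceq\omega M'+\omega E(\Sigma_t^{-1}:M)E .
$$
The middle step is the following scalar inequality, valid for $0<a\le b$:
$$\frac{b(x+y)}{b+x+y}\le y+\frac{bx}{a+x}.$$

Take $\widetilde M_t=\omega M'$ and $U_t=\sqrt\omega\,\Sigma_{t+1}^{1/2}E\,\Sigma_t^{-1/2}$. Then $U_tU_t^\top\preceq\omega^2\Sigma_{t+1}^{1/2}\Delta_{t+1}\Sigma_{t+1}^{1/2}\preceq\omega^2I$. ∎

## B Proof of Theorem 1

We first run the solver with accuracy parameters $\varepsilon$ and $\delta$, and rescale them at the end.

### B.1 Parameters and running time

Put $\eta=\delta/d$ and define
$$
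h_T=8\lambda^2d/\varepsilon+\alpha K+1,\qquad h_t=(4\lambda^2d+2\omega^2)h_{t+1}+1,\qquad\ell=\log(h_1/\eta),
$$
$$
b=(4\lambda\ell+2\omega^2+2)^{T-1}(8\lambda/\varepsilon+\alpha+2),\qquad\gamma=8T\omega b/\varepsilon .
$$
Choose $\zeta=e^{-c_TL}$, with $c_T$ large enough that
$$
8\zeta\Lambda\le\varepsilon^2,\qquad8T\zeta\Lambda\ell b\le\varepsilon.\tag{12}
$$
A constant depending only on $T$ suffices, because $\ell b\le(Tc_Te^L)^{O(T)}$. Then $\lambda,\ell=O_T(L)$, so $\gamma$ has the stated order. Each $h_t$ is polynomially bounded.

**The estimator.** In Price, estimate the target $X_t$ with expected Frobenius error at most $\eta$. Project the estimate onto $\{X\succeq0:\operatorname{tr}X\le h_t-1\}$, and add $\eta I$.

Every output is then at least $\eta I$ and has trace at most $h_t$. Hence the function $f$ in (1) satisfies the hypotheses of Lemma 1(ii) with $h=h_{t+1}$. The pointwise bounds of Lemmas 1 and 2 place $X_t$ in the projection set, so projecting does not increase the error. Consequently,
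$$
\mathbb E_pX_t\preceq\rho_t(s,\theta)\preceq\mathbb E_pX_t+2\eta I,\tag{13}
$$
where $\mathbb E_p$ averages over the call to Allocate.

Polynomially many samples give this accuracy. Indeed,
$$H_f(z)=\lambda^2\,\mathbb E[J_\tau(Z_\tau)/\kappa_\tau\mid Z=z],$$
where $\tau$ has density $\kappa_\tau/\lambda$ on $[\zeta,\infty)$. By (8), the matrix $J_\tau/\kappa_\tau$ is a function of the expectations $\mathbb E\tilde f$ and $\mathbb E[Z_i'\tilde f]$. Calls to $\mathrm{Price}(t+1,\cdot,\cdot)$, or to $g$, give unbiased samples of these with polynomially bounded variance.

Sample averages of prices remain at least $\eta I$. The estimates of $\mathbb E[Z_i'\tilde f]$ can be clipped to a ball of polynomial radius that contains the true value. On this region, $(\rho,U,V)\mapsto\langle U,V\rangle_\rho$ has a polynomial bound and a polynomial Lipschitz constant. This is because it inverts the linear map $V\mapsto(\rho V+V\rho)/2$, whose eigenvalues are at least $\eta$. The remaining quantities, $\mathbb Ef$ and $Q$, are ordinary expectations with polynomially bounded variance.

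**The gradient steps.** Consider linear payoffs with gradient norm at most $G$ on a convex set of diameter at most $D$. Projected gradient ascent with step size $D/(G\sqrt m)$ has average regret at most $GD/\sqrt m$ against every fixed point, for every payoff sequence [19].

Each gradient coordinate in Allocate is at most $\Lambda\operatorname{tr}(W^j\Sigma_0^{-1})\le\Lambda h_1$. So a polynomial $m$ makes the average regret at most $\delta/(\omega T)$.

Each call at level $t$ makes polynomially many calls at level $t+1$. The total time is therefore polynomial for fixed $T$.

### B.2 Comparison with an arbitrary policy

Fix a $T$-epoch competitor with no overhead and risk $R^*$. Run it alongside the solver on the same $\theta$, with independent noise and randomization. Given the solver's history up to any epoch, the competitor is an experiment on the solver's posterior in the sense of Section 3.

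Put $R=\mathbb E\,\bar r(s_T)$ and $\Gamma_0=0$. For $1\le t\le T$, put
$$
S_t=\mathbb E\operatorname{tr}\rho_t(s_t,\theta),\qquad\Gamma_t=\mathbb E\operatorname{tr}\big(C_t\,\rho_t(s_t,\theta)\big).
$$

**Total price.** Lemmas 1–3 and (13) give
$$S_T\le(8\lambda/\varepsilon+\alpha)R+2\delta,\qquad S_t\le(4\lambda\ell+2\omega^2)S_{t+1}+2\delta.$$
Hence, for every $t$,
$$
S_t\le b\,(R+\delta).\tag{14}
$$

**Blind competitors.** Let
$$\bar W=\mathbb E\big[\Sigma_{t+1}^{1/2}\rho_{t+1}(s_{t+1},\theta)\Sigma_{t+1}^{1/2}\mid s_t\big].$$
A uniformly chosen iteration of Allocate has the same law as the actual transition from $s_t$. Thus $\bar W=\mathbb E\,\frac1m\sum_jW^j$.

In iteration $j$ we have $\Sigma_+^{-1}\succeq\frac\gamma2(M_t(p^j)+N_t)$. Therefore $\operatorname{tr}(W^j(M_t(p^j)+N_t))$ is at most $2/\gamma$ times the trace of the sampled price. Taking expectations in the regret bound gives
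$$
\max_{p\in\mathcal P_t}\operatorname{tr}\big(\bar W(M_t(p)+N_t)\big)\le\frac2\gamma\,\mathbb E[\operatorname{tr}\rho_{t+1}\mid s_t]+\frac\delta{\omega T}.\tag{15}
$$

**Adaptive competitors.** Condition on the solver's history before epoch $t$ and on its choice $p_t$. This fixes $\Sigma_{t+1}$, $U_t$ and the function $f$ in (1).

Let $\mathcal Y$ consist of the competitor's random numbers and its observations before epoch $t$. These determine $p_t^*$, so $C_{t+1}$ is $\mathcal Y$-measurable. Given $\theta$, the state $s_{t+1}$ is independent of $\mathcal Y$. The conditional version of $\Gamma_{t+1}$ is therefore $\mathbb E\operatorname{tr}(C_{t+1}f(Z))$.

For $t\ge1$, apply Lemma 1(ii) with $A=C_{t+1}$, and then apply Lemma 3 to its first term. By the definition (2) of $X_t$,
$$
\mathbb E\operatorname{tr}(C_{t+1}f(Z))\le2\,\mathbb E\operatorname{tr}\!\big(\widetilde M_t\,\Sigma_{t+1}^{1/2}(\mathbb Ef)\Sigma_{t+1}^{1/2}\big)+\mathbb E\operatorname{tr}(C_tX_t)+4\zeta\Lambda\ell\,\mathbb E\operatorname{tr}f .
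$$
For $t=0$, the matrix $C_1$ is independent of $Z$ and $C_0=0$. The same bound, without the middle term, then follows from Lemma 3 alone.

Given the solver's earlier history, $p_t$ is independent of $(\theta,\mathcal Y)$. Averaging over $p_t$ turns the first term into $2\,\mathbb E\operatorname{tr}(\widetilde M_t\bar W)$. Lemma 3 and (15) bound this term, and (13) bounds the second. We obtain
$$
\Gamma_{t+1}\le\Gamma_t+\Big(\frac{4\omega}\gamma+4\zeta\Lambda\ell\Big)S_{t+1}+\frac{2\delta}T .
$$
Summing over $t$ and using (12), (14) and the value of $\gamma$,
$$\Gamma_T\le\varepsilon(R+\delta)+2\delta.$$

**Conclusion.** Apply Lemma 2 at $s_T$, with the competitor's entire run as the experiment. The Bayes risk given both data sets is at most $R^*$. Hence
$$(1-2\varepsilon)R\le\alpha R^*+\Gamma_T+\delta,$$
and so $(1-3\varepsilon)R\le\alpha R^*+4\delta$.

Take the infimum over competitors and replace $(\varepsilon,\delta)$ by $(\varepsilon/6,\delta/8)$. Since $r\le\bar r$ and $(1-\varepsilon/2)^{-1}\le1+\varepsilon\le2$, the theorem follows. ∎

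## C Proof of Theorem 2

A *projection game* has a bipartite graph, a label set $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge $e=(u,v)$. Labels $i$ at $u$ and $i'$ at $v$ satisfy $e$ if $\pi_e(i)=i'$.

We use the PCP theorem with parallel repetition [20, 21], in the following form. There is $c_0\in(0,1]$ such that, for all large $R$, a formula of size $n$ can be converted in time $n^{O(\log R)}$ into a projection game with two properties:

- If the formula is satisfiable, some labeling satisfies every edge.
- Otherwise, no labeling satisfies more than an $R^{-c_0}$ fraction of the edges.

Given a list of labels at each vertex, call an edge *covered* if some listed pair satisfies it. In the unsatisfiable case, lists of size at most $k$ cover at most a $k^2R^{-c_0}$ fraction of the edges. This follows by choosing a random label from each list.

In all three constructions, the deployment context is a uniformly random edge, and there is no budget. An arm *measures* a linear form with precision $\nu$ if the form is observed with independent noise of precision $\gamma\nu\,p(a|x)$.

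Each construction separates the risks in the satisfiable and unsatisfiable cases. Simulating an efficient policy with the stated guarantee would therefore decide satisfiability in randomized time $n^{O(\log n)}$. Throughout, $o(1)$ refers to $n\to\infty$.

### C.1 The first epoch for (a) and (b)

Let $b=\lceil20\log R\rceil$ and $\nu=(100Tb)^2$, and suppose $\gamma\le R^{c_0/4}$. A *block* consists of $b$ independent standard normal coordinates.

For each edge $e=(u,v)$ and label $i$, create one block for $u$ and one for $v$. The *pointer* $z_{e,i}\in\{\pm1\}^b$ is the coordinatewise product of their sign vectors.

In epoch 0 the contexts are the vertices. With precision $\nu$:

- arm $i$ at $u$ measures the $u$-blocks of $(e,i)$ for all edges $e$ at $u$;
- arm $i'$ at $v$ measures the $v$-blocks of $(e,i)$ for all edges $e$ at $v$ and all $i$ with $\pi_e(i)=i'$.

**Satisfiable case.** A sign measured with precision $\nu$ is misread with probability at most $1/(\pi\sqrt\nu)$. So a block is misread with probability at most $1/(300T)$. Up to these errors, a satisfying labeling reveals one pointer for each edge.

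**Unsatisfiable case.** Condition on the first allocation, and list the labels that receive precision above one. The lists have size at most $\gamma\nu$, so an $o(1)$ fraction of the edges is covered.

On an uncovered edge, every pointer has a block measured with precision at most one. Two posterior draws of a coordinate in that block have correlation at most $1/2$, so their signs agree with probability at most $2/3$. Multiplying by an independent sign vector cannot increase the collision probability. Hence $\mathbb E\sum_j\mathbb P(z_{e,i}=j\mid G_0)^2\le(2/3)^b$, and
$$
\mathbb E\max_{i,j}\mathbb P(z_{e,i}=j\mid G_0)\le\sqrt{R(2/3)^b}\le R^{-3}.\tag{16}
$$

### C.2 Part (a)

**Construction.** Let $k=\lceil\log n\rceil$ and $R=k^{T-1}$. For each edge, place its $R$ pointers at the leaves of a $k$-ary tree of height $T-1$.

Each internal node has a table of $2^{bk}$ new blocks, indexed by the possible pointers of its children. The block indexed by their true pointers is *active*, and its sign vector is the node's pointer. The selection target for the edge is the first sign of the root's pointer.

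In epoch $t\ge1$, the contexts are the nodes of height $t$. Arm $(i,j)$ measures, with precision $\nu$, every block in that node's table whose $i$th index is $j$. Every arm also measures all coordinates of lower height with precision $(100d)^2$.

All information matrices are diagonal and $\Sigma_0=I$. We have $N=n^{O_T(\log\log n)}$. For large $n$ this gives $\log N\le k^2$, so $(\log N)^{c_0(T-1)/8}\le R^{c_0/4}$.

**Satisfiable case.** A policy that knows one child's pointer can measure the parent's active block. The other children's pointers are revealed in the same epoch, so it then knows the parent's pointer. Climbing from the known leaf to the root gives $\mathrm{OPT}\le0.02$.

**Unsatisfiable case.** Fix an uncovered edge. Define a modified experiment in which, during epoch $t\ge1$, each active block of height $t$ in this edge's tree is replaced by an independent copy.

In the modified experiment, pointers of height $t\ge1$ are uniform and independent of the data through epoch $t$. In particular, the error probability is $1/2$.

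By this independence and (16), each active block receives expected precision at most $\gamma\nu R^{-3}$ in its own epoch. This precision is independent of the block and of its copy. There are at most $R$ internal nodes. By the chain rule, the Kullback–Leibler divergence of the modified law from the true law, jointly with $\theta$ and the copies, is at most $Rb\gamma\nu R^{-3}=o(1)$.

Pinsker's inequality shows that the true error is at least $1/2-o(1)$. ∎

### C.3 Part (b)

**Construction.** Let $R=n$, and let $q\in[R,2R]$ be prime. Put $D=\lceil\log_2(R2^b)\rceil$ and $m=2D$.

Since $\binom mD\ge R2^b$, we can assign a distinct $D$-subset $S_{ij}\subset[m]$ to each pair $(i,j)\in[R]\times\{\pm1\}^b$. Let $y_{ij}\in\mathbb F_q^m$ be its indicator vector. For an edge with pointers $z=(z_1,\dots,z_R)$, define
$$
f_z(x)=\sum_{(i,j):\,j\ne z_i}\ \prod_{l\in S_{ij}}x_l,\qquad x\in\mathbb F_q^m .
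$$
On any line $t\mapsto x+ty_{ij}$, the coefficient of $t^D$ is $f_z(y_{ij})=\mathbf 1\{j\ne z_i\}$. So the restriction has degree below $D$ exactly when $j=z_i$.

Give each edge independent centered Gaussian tables $A$ and $A_{ij}$, indexed by $\mathbb F_q^m\times\mathbb F_q$. Entries of $A$ have variance one, and entries of $A_{ij}$ have variance $R$. Let $h$ be $q^{-m/2}$ times the indicator of the graph of $f_z$, which is a unit vector. The target is the sign of $\langle h,A\rangle$.

In epochs 1 and 2 the contexts are the edges.

- In epoch 1, arm $(i,j)$ measures every entry of $A_{ij}$ with precision $\nu$. Every arm also measures all pointer blocks with precision $(100d)^2$.
- In epoch 2, an arm specifies a pair $(i,j)$, a line $x+ty_{ij}$, and a polynomial $\psi$ of degree below $D$. With precision $\nu q^{m-1}$, it measures
$$q^{-1/2}\sum_{t\in\mathbb F_q}(A-A_{ij})\big(x+ty_{ij},\psi(t)\big).$$

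We have $N=\exp(O(\log^2n))$, so $\exp(c_1\sqrt{\log N})\le R^{c_0/4}$ for small $c_1$.

**Satisfiable case.** Knowing $z_i$, measure $A_{iz_i}$ in epoch 1. This epoch also reveals $z$. In epoch 2, allocate equally over the $q^{m-1}$ lines in direction $y_{iz_i}$, taking $\psi$ to be the restriction of $f_z$.

This estimates $\langle h,A_{iz_i}\rangle$ and $\langle h,A-A_{iz_i}\rangle$, each with noise variance $1/\nu$. Thus $\mathrm{OPT}\le0.02$.

**Unsatisfiable case.** Fix an uncovered edge. Let $v$ equal $h$ on table $A$ and on each table $A_{iz_i}$, and zero elsewhere. Then $v^\top\Sigma_0^{-1}v=2$.

Given $z$, the tables therefore decompose as $\chi v$ plus an independent remainder, where $\chi\sim N(0,1/2)$. We have $\langle h,A\rangle=\chi+\chi'$, where $\chi'\sim N(0,1/2)$ is a function of the remainder.

The policy collects little information in direction $v$.

- In epoch 1, the expected information is at most $\gamma\nu R^{-3}$, by (16). This information is independent of the tables.
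- In epoch 2, a form with $j=z_i$ vanishes on $v$. If $j\ne z_i$, then $\psi$ agrees with $f_z$ at no more than $D$ points of the line, so the form is at most $Dq^{-(m+1)/2}$ on $v$. The information is thus at most $\gamma\nu D^2/q^2$ for every allocation.

Replace $\chi$ by an independent copy in all observations. By the chain rule, this changes the joint law by $o(1)$ in Kullback–Leibler divergence. After the replacement, even a policy that is told $z$ and the remainder errs with probability at least
$$\mathbb P\big(\operatorname{sign}(\chi+\chi')\ne\operatorname{sign}\chi'\big)=1/4.$$
The true error is therefore at least $1/4-o(1)$, which exceeds $2(0.02)+0.1$. ∎

### C.4 Part (c)

**Construction.** Let $R$ be a large enough power of $\lceil\log n\rceil$, depending on $a$. Put $K=R\lceil n^{\log\log n}\rceil$ and $\nu=\log K$. Then $\log N=O_a(\log K)$.

At edge $e$, the deployment arms are the pairs $(i,j)\in[R]\times[K/R]$. They have independent standard normal rewards $Z_{eij}$; dividing by $\sqrt2$ gives the normalization of Section 2. Each reward has an independent mask $W_{eij}\sim N(0,32)$.

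The experimental contexts are the vertices. With precision $\nu$, and for all incident edges $e$ and all $j$:

- arm $i$ at $u$ measures $Z_{eij}+W_{eij}$;
- arm $i'$ at $v$ measures $W_{eij}$ for all $i$ with $\pi_e(i)=i'$.

If these two measurements receive precisions $\nu_u$ and $\nu_v$, the information about $Z_{eij}$ is
$$\big(\nu_u^{-1}+(\nu_v+1/32)^{-1}\big)^{-1}.$$
We use the standard fact that the expected maximum of $k$ independent standard normals is $\sqrt{2\log k}-O(\log\log k/\sqrt{\log k})$.

**Satisfiable case.** Each edge has $K/R$ arms with independent posterior means of variance at least $1-2/\nu$. Since $\log R=O_a(\log\log K)$,
$$\mathrm{OPT}=O_a\big(\log\log K/\sqrt{\log K}\big).$$

**Unsatisfiable case.** List the labels that receive precision above $1/32$. The lists have size at most $32\gamma\nu$, so by the choice of $R$ an $o(1)$ fraction of the edges is covered.

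On an uncovered edge, every posterior mean has variance at most $1/16$. The expected reward there is at most $\frac14\sqrt{2\log K}$. Every policy therefore has regret $\Omega(\sqrt{\log K})$.

The two cases differ by a factor $\Omega_a(\log K/\log\log K)$. ∎
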